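# Variable importance for unmeasured covariates: what random recording reveals in an arbitrary population

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effect variable importance measures (TE-VIMs) describe how the variation of a conditional average treatment effect (CATE) is shared among measured covariates. They do not say how much variation was missed. We study this question when each candidate covariate is recorded independently with known probability $q$, and the analyst sees the distribution of a single recorded subset. The outcome takes finitely many values. The covariate distribution and regression functions are unrestricted, and dominant covariates are allowed.

For any $t<q$, we construct strata of the full covariate space within which a fresh subset of covariates, drawn at rate $t$, is almost uninformative, apart from a bounded number of unrecorded covariates. Stratum membership is unobserved, yet its joint law with exposure and outcome can be recovered with high probability. This yields lower bounds on summaries of the full CATE. On no population can these be appreciably improved by a bound that works at rate $t$, tolerates a small contamination and holds with sufficiently high confidence. In randomised trials with many candidate covariates, the recording rate needed for such bounds to reach the full variance of the CATE is exactly the rate needed for the CATE to have bounded, nearly unbiased predictors that rely on no small set of covariates. These are identification results, and their constants are too large for practical use.

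## 1 Introduction

Individuals may respond differently to the same treatment, and investigators want to know which characteristics account for this. Let $Y^a$ be the potential outcome under exposure $A=a$, and let $\tau=E(Y^1-Y^0|X)$ be the conditional average treatment effect (CATE) given covariates $X$. Levy et al. (2021) summarise heterogeneity by the variance of treatment effect (VTE), $\mathrm{var}(\tau)$. Building on Williamson et al. (2021), Hines et al. (2022) attribute it to a set $s$ of covariates through the treatment effect variable importance measures (TE-VIMs)

$$\Theta_s\equiv \mathrm{var}(\tau)-\mathrm{var}\{E(\tau|X_{-s})\},\qquad \Psi_s\equiv\Theta_s/\mathrm{var}(\tau).\tag{1}$$

These quantities are relative to the covariates at hand. Hines et al. point out that a closer analogue of regression importance would divide by $\mathrm{var}(Y^1-Y^0)$, which is generally not identified (Heckman et al., 1997). The difference between the two denominators is itself of the form $\Theta_s$, with $X$ enlarged to all determinants of the effect and $s$ the set of those that nobody measured.

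To learn about that set, one needs an assumption on how covariates come to be measured. Altonji et al. (2005) proposed viewing them as a random sample from a large pool. This idea underlies widely used sensitivity analyses (Oster, 2019; Altonji et al., 2019; Diegert et al., 2026), which are formulated for linear or parametric index specifications. Loh and Vansteelandt (2021) suggest, heuristically, deleting measured covariates and extrapolating the resulting curve. We ask what random recording reveals by itself, with no model for the covariates or their effects.

For outcomes with finitely many values, we give three answers.

1. One recorded subset determines, approximately and with high probability, the joint law of exposure, outcome and certain latent strata. These strata depend on unrecorded covariates, and they exhaust the information in a fresh, slightly smaller, random subset, up to a bounded number of unrecorded covariates (Theorem 1).
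2. The bounds obtained by conditioning on these strata are valid for every population. They also nearly match, on every population, any robust high-confidence bound based on a slightly smaller recording rate (Theorem 2).
3. In trials with many candidate covariates, we determine the exact threshold in the recording rate above which robust bounds reach the full VTE (Theorem 3). A corresponding condition recovers the whole distribution of the CATE, even when some confounders are unrecorded (Theorem 4).

The main device is a change in what is extrapolated. Explained variance need not be smooth in the fraction of covariates used, and can jump when covariates are dependent. We therefore hold this fraction fixed and vary the *overlap* between several subsets. Nearly identical subsets fit inside the recorded set, and repeated regressions on them can be extrapolated to independent subsets, whatever the population.

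Section 2 states the results and the algorithms behind them, and Section 3 gives examples. Section 4 discusses earlier work and limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Motivating the estimand

A *population* is a law $P$ for $(Z,W,X)$. Here $Z=(A,Y)$ consists of a binary exposure and an outcome in $[0,1]$, $W$ holds any covariates that are always recorded, and $X=(X_1,\dots,X_p)$ holds the candidate covariates. Covariates take values in standard Borel spaces.

For $U\subseteq[p]\equiv\{1,\dots,p\}$, let $P_U$ be the law of $(Z,W,X_U)$ and let $\Pi_Uf\equiv E(f|W,X_U)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2(P)$ norm and inner product, and $\mathrm{tv}$ for total variation distance. A *rate $q$ sample* is a subset of $[p]$ that contains each index independently with probability $q$. The symbols $\mathbb E,\mathbb P$ refer to the sampling of covariates and $E,\Pr$ to individuals. We assume:

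**(A1)** The recorded set $S$ is a rate $q$ sample, with $q\in(0,1)$ known.

**(A2)** $Z$ takes $d<\infty$ values.

The set $S$ is drawn once, for the whole study. The analyst is given $P_S$ but not $p$. A *rule* is a function of the recorded law and of an independent random seed with finitely many values.

We identify $Z$ with its vector of indicators $(Z_1,\dots,Z_d)$, so that $F\equiv E(Z|W,X)$ lies in the probability simplex. It determines $\pi\equiv E(A|W,X)$, $\mu_a\equiv E(Y|A=a,W,X)$ and $\tau\equiv\mu_1-\mu_0$. The last is the CATE under consistency, positivity and exchangeability given all of $(W,X)$.

A *model* consists of all populations with $F\in\mathcal K$, for a convex polytope $\mathcal K$. Examples are *trials*, by which we mean $\pi=1/2$, and observational studies with $c\le\pi\le1-c$. Our estimands are

$$\theta(P)\equiv E\{\Gamma(F)\},\qquad \Gamma\text{ continuous on }\mathcal K.$$

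The leading case is $\theta=E(\tau^2)$ in a trial. Since $E(\tau)$ and $\Pi_S\tau$ are then identified, a lower bound on $\theta$ gives lower bounds on the VTE and on the importance of the unrecorded covariates,

$$\Theta_{S^c}=E(\tau^2)-\|\Pi_S\tau\|^2 .$$

Other cases are the average treatment effect and, for binary outcomes, the covariate-assisted bounds on the fraction harmed (Kallus, 2022). Upper bounds follow on replacing $\Gamma$ by $-\Gamma$.

No fixed inflation of the recorded VTE can be correct. With independent covariates and no $W$, its expectation is $q\,\mathrm{var}(\tau)$ if $\tau$ is additive, and $q^k\mathrm{var}(\tau)$ if $\tau$ consists of pure $k$-way interactions. If $\tau$ is additive but each covariate appears $m$ times in the pool, the factor is $1-(1-q)^m$.

### 2.2 Identification and bounds

A *stratification* is a finite-valued variable $V$ generated from $(W,X)$ and independent noise. Let $Z^*$ be drawn from the law of $Z$ given $V$, independently of $(W,X)$ given $V$. Define

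$$\mathrm{dep}(V,U)\equiv \mathrm{tv}\{\mathrm{law}(Z,V,W,X_U),\ \mathrm{law}(Z^*,V,W,X_U)\}.$$

This vanishes exactly when $(W,X_U)$ carries no information on $Z$ within strata.

**Theorem 1** *Assume (A1) and (A2), and fix $t\in(0,q)$ and $\epsilon>0$. There are a finite set $\mathcal V$, a constant $C$ and, for every population and all $B\subseteq H\subseteq[p]$, a $\mathcal V$-valued stratification $V_{H,B}$, with the following properties. Write $\nu_{H,B}$ for the law of $(Z,V_{H,B})$.*

*(a) If $T$ is a rate $t$ sample, then $\mathbb E\,\mathrm{dep}\{V_{H,B},B\cup(T\setminus H)\}\le\epsilon$.*

*(b) For every $\alpha>0$ there are an integer $\kappa$ and a rule $\hat\nu$, which is $C$-Lipschitz in total variation, such that for every population*

$$\mathbb P\big[\mathrm{tv}\{\hat\nu(P_S),\nu_{H,S\cap H}\}\le\epsilon\big]\ge1-\alpha ,$$

*where $H$ is a set of size at most $\kappa$, determined by the population and the seed.*

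*None of $\mathcal V$, $C$, $\kappa$ and $\hat\nu$ depends on $p$ or $P$.*

The set $H$ collects any individually influential covariates, and the analyst need not know it. The strata depend on $S$ only through which of these were recorded. They are therefore not a summary of $X_S$: in (a), the same strata must serve for almost every other subset that might have been drawn from outside $H$.

Call a rule $L$ an *$(\alpha,\delta)$-valid bound at rate $q$* if, for every population in the model,

$$\mathbb P\big\{L(\tilde P)\le\theta(P)\text{ for all }\tilde P\text{ with }\mathrm{tv}(\tilde P,P_S)\le\delta\big\}\ge1-\alpha .$$

The tolerance $\delta$ allows for a small fraction of corrupted records, or for error in estimating $P_S$.

Let $\check\Gamma$ be the largest convex function below $\Gamma$ on $\mathcal K$. We extend functions on $\mathcal K$ to the simplex by composing them with Euclidean projection onto $\mathcal K$. For a law $\nu$ of $(Z,V)$, put

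$$\Lambda(\nu)\equiv E_\nu\big[\check\Gamma\{E_\nu(Z|V)\}\big].$$

**Theorem 2** *Assume (A1) and (A2), and fix $\mathcal K$, $\Gamma$, $t\in(0,q)$ and $\eta,\delta'>0$. For every sufficiently small $\epsilon$ there is $\delta>0$ such that, for every $\alpha>0$, the rule $L=\Lambda(\hat\nu)-\eta/2$ has the following properties.*

*(a) It is $(\alpha,\delta)$-valid at rate $q$.*

*(b) There is $\alpha'>0$ such that every $(\alpha',\delta')$-valid bound $L'$ at rate $t$ satisfies, for every population in the model,*

$$\mathbb P\{L'(P_T)>L(P_S)+\eta\}\le\alpha+\eta ,$$

*where $T$ retains each element of $S$ independently with probability $t/q$.*

*If $\Gamma$ is convex, then (b) holds even when $L'$ is valid only for populations that have the same law of $(W,X)$ as $P$.*

The comparison in (b) holds population by population, so a competitor cannot win by being tailored to the truth. The last sentence applies to $E(\tau^2)$ in a trial. In the sense of (b), even knowing the joint distribution of all recorded and unrecorded covariates would not help.

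### 2.3 The threshold for full recovery

Consider now a sequence of populations with $p\to\infty$ and a fixed outcome space.

**Definition** A sequence of integrable functions $f$ of $(W,X)$ is *visible at rate $t$* if, for every $\eta>0$, there is $M<\infty$ with the following property. For every $\kappa$, all large $p$ and every $H$ with $|H|\le\kappa$, there are functions $\phi_U$ of $(W,X_U)$, indexed by $U\subseteq[p]\setminus H$, such that

$$|\phi_U|\le M,\qquad E\,|f-\mathbb E(\phi_{T\setminus H})|\le\eta ,$$

where $T$ is a rate $t$ sample.

Thus $f$ has a bounded predictor that is nearly unbiased over the sampling of covariates, and no bounded set of covariates is indispensable. The predictor may be very inaccurate for every particular subset.

Say that $\theta$ is *certifiable at rate $q$* if, for every $\eta>0$, there is $\delta>0$ with the following property. For every $\alpha>0$, some $(\alpha,\delta)$-valid bound $L$ at rate $q$ has $\mathbb P\{L(P_S)\ge\theta(P)-\eta\}\ge1-\alpha$ for all large $p$. Validity is still required over the whole model.

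**Theorem 3** *Consider any sequence of trials satisfying (A2), let $\theta=E(\tau^2)$, and let $0<t<q<1$.*

*(a) If $\tau$ is visible at rate $t$, then $\theta$ is certifiable at rate $q$, by the bounds of Theorem 2.*

*(b) If $\theta$ is certifiable at rate $t$, then $\tau$ is visible at rate $q$.*

*Hence there is $q^*\in[0,1]$ such that both properties hold at all rates above $q^*$, and both fail at all rates below it.*

If $(W,X)$ determines both potential outcomes, then $\tau=Y^1-Y^0$. Theorem 3 then gives the threshold for certifying the variance of the individual treatment effect.

If visibility is assumed, one obtains point identification in the limit, also in observational studies. Write $\tau_V\equiv E(Y|A=1,V)-E(Y|A=0,V)$.

**Theorem 4** *Assume (A1), (A2) and $c\le\pi\le1-c$ for a fixed $c>0$. Suppose that, at some rate $t<q$, either $\mu_0$ and $\mu_1$ are visible, or $\pi$ and $\tau$ are visible. Fix $\eta>0$. For every sufficiently small $\epsilon$, every $\alpha>0$ and all large $p$, the law of $\tau_V$ under $\hat\nu(P_S)$ is within Wasserstein-1 distance $\eta$ of the law of $\tau$, with probability at least $1-\alpha$.*

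The result is doubly robust. Apart from positivity, its first alternative places no condition on the propensity score, and its second places none on the untreated outcome regression.

### 2.4 Proposed algorithms

Algorithm 1 defines the strata. It uses unrecorded covariates, so the analyst cannot run it. Let $\psi_1,\dots,\psi_{k_0}$ be a fine continuous partition of unity on the simplex. All tuning constants are chosen in Appendix B.

**Algorithm 1 - Latent strata**

(1) Let $T$ be a rate $t$ sample, and let $D$ be an independent sample whose rate is uniform on $[0,\sigma]$. Define the averaged regression operator $Q\equiv\mathbb E\,\Pi_{B\cup\{(T\cup D)\setminus H\}}$.

(2) Let $g_0$ be the centre of the simplex. With $\mathrm{proj}$ denoting Euclidean projection onto the simplex, for $\ell=0,\dots,\ell_0-1$ set

$$\xi_{\ell k}=\psi_k(g_\ell)(Z-g_\ell),\qquad g_{\ell+1}=\mathrm{proj}\Big\{g_\ell+\sum_k\psi_k(g_\ell)\,Q\xi_{\ell k}\Big\}.$$

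(3) Given $(W,X)$, set $V_{H,B}=(\ell,k)$ with probability $\psi_k(g_\ell)/\ell_0$, for $0\le\ell<\ell_0$.

The law of the strata can be expressed through repeated regressions. Take a finite rooted forest whose vertices $v$ carry marks $z(v)\in\{1,\dots,d\}$. Given sets $\mathbf U=(U_v)$, define from the leaves upwards

$$a_v=Z_{z(v)}\prod_{u\text{ child of }v}h_u,\qquad h_v=\Pi_{U_v}a_v,\qquad h(\mathbf U)=\prod_{v\text{ root}}h_v.\tag{2}$$

For a further mark $z$, let $G(\mathbf U)=E\{Z_zh(\mathbf U)\}$. Operations such as $\mathbf U\cup R$ act on every $U_v$. The number $G(\mathbf U)$ is a function of $P_S$ whenever all the $U_v$ lie in $S$.

Algorithm 1 involves independent sets $U_v$, whose union is too large to fit in $S$. We use instead the *overlapping design* with parameters $\rho=(\rho_v)$:

- Draw one rate $t$ sample $T$.
- Independently for each $v$, form $T_v$ by keeping each membership indicator of $T$ with probability $\rho_v$, and redrawing it at rate $t$ otherwise.
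- Put $U_v=T_v\cup D_v$, where the $D_v$ are independent copies of $D$.

When the $\rho_v$ are close to one and $\sigma$ is small, these sets can be generated inside $S$ (Appendix A.2).

**Algorithm 2 - Recovering the law of the strata**

(1) Draw the seed $i$ uniformly from $\{1,\dots,I\}$.

(2) **For** each term (a forest, a mark $z$ and a vector $\rho$) in a fixed finite list: generate $\mathbf U$ inside $S$, and define $w(R)=\mathbb E\{G(\mathbf U\cup R)|S\}$ for $R\subseteq S$.

(3) Compute $\hat m=\min_R\max_{R'}w(R\cup R')$, over subsets $R,R'$ of $S$ of size at most $\kappa_i$. **End for.**

(4) Take fixed linear combinations of the $\hat m$, one for each value of $(Z,V)$. Project the result onto the probability vectors to obtain $\hat\nu$.

Step 3 protects against influential covariates. Step 4 extrapolates from overlapping to independent sets.

## 3 Examples

Visibility does not require independent covariates or a parametric form.

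**Proposition 1**

*(a) Let $f=\sum_{|J|\le k}f_J(W,X_J)$ with $k$ fixed, and put $f^J=\sum_{J'\supseteq J}f_{J'}$. Suppose that $\sum_J\|f^J\|^2$ is bounded and $\max_j\sum_{J\ni j}\|f^J\|^2\to0$. Then $f$ is visible at every rate, whatever the dependence between covariates.*

*(b) Let the $X_j$ be independent given $W$, and let $\|f\|$ be bounded. Suppose that the importances $\|f-\Pi_{[p]\setminus\{j\}}f\|^2$ have a bounded sum and a maximum that tends to zero. Then $f$ is visible at every rate.*

*(c) A fixed Lipschitz function of finitely many sequences that are visible at rate $t$ is visible at every rate above $t$.*

Parts (a) and (c) cover, for instance, logistic models with interactions of any fixed order among dependent covariates, under the stated norm conditions. For $f=\tau$, the importances in (b) are the leave-one-out measures $\Theta_{\{j\}}$ of (1).

If the $X_j$ are independent random signs, then neither $X_1$ nor $\prod_jX_j$ is visible at any rate below one. Each is uncorrelated with every function of a subset that omits $X_1$.

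Every intermediate threshold $q_0\in(0,1)$ also occurs. Split a random sign $K$ into $p$ shares, so that any $\lceil q_0p\rceil$ of them determine $K$ and any fewer are independent of it (Shamir, 1979). Let $X_j$ consist of the $j$th share and an independent sign $\varepsilon_j$, and let

$$\tau=K\tanh\Big(p^{-1/2}\sum_j\varepsilon_j\Big).$$

Below rate $q_0$, we have $\Pi_T\tau=0$ with probability tending to one, so $\tau$ is not visible. Above it, both $K$ and the normalised sum are visible, and hence so is $\tau$. Thus $q^*=q_0$. The limiting curve of explained variance jumps at $q_0$, and it stays below the full VTE at every rate less than one. Nevertheless, the full VTE is certifiable at every rate above $q_0$.

## 4 Related work and extensions

The recording model is due to Altonji et al. (2005), and Altonji et al. (2019) use independent inclusion indicators as in (A1). Diegert et al. (2026) use covariate sampling to compare sensitivity parameters in linear regression, and show that correlated controls can invalidate a popular benchmark. Loh and Vansteelandt (2021) are closest in aim, since they seek the fully adjusted effect by extrapolation. Theorems 1 to 4 address this aim without the linear specifications of the former papers, and supply the guarantees and converses that the latter proposal lacks. Zhang and Janson (2020) also pursue model-free lower bounds on importance, but for observed covariates.

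The proofs borrow several ideas:

- Extrapolation after adding noise goes back to Cook and Stefanski (1994). Signed extrapolation to unseen quantities appears in Good and Toulmin (1956) and Kong and Valiant (2018).
- Resampling a small fraction of coordinates is the basic operation of noise sensitivity (Benjamini et al., 1999). We apply it to the recording indicators, which are independent by design, and never to the covariates.
- Algorithm 1 is a multicalibration procedure (Trevisan et al., 2009; Hébert-Johnson et al., 2018), with a random subspace regression (Ho, 1998) as base learner.
- The treatment of influential covariates combines the hypercontractive argument of Friedgut (1998) with the choice of a good scale, as in regularity lemmas (Tao, 2006).

Equal recording probabilities are not needed for validity. Suppose that covariate $j$ is recorded independently with an unknown probability $q_j\le q$, which may depend on its importance. This amounts to retaining $j$ with probability $q_j/q$ and then taking a rate $q$ sample of the survivors. A stratification of the survivors is a stratification of the full population. Applying Theorem 1 conditionally on the survivors, the proof of Theorem 2(a) therefore goes through unchanged.

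A continuous outcome in $[0,1]$ may be replaced by a Bernoulli($Y$) draw, which preserves $\mu_a$ and $\tau$. Validity for summaries of the CATE extends in this way, as does Theorem 4. We do not claim optimality for such outcomes. If the recorded covariates take finitely many values, the empirical law is eventually within $\delta$ of $P_S$, so the bounds apply to sufficiently large samples.

There are three further limitations. First, the constants are very large, with $\kappa$ given by an iterated exponential, and we provide no useful sample size. Second, Theorem 2(b) concerns competitors that tolerate contamination and have a very small error probability. It does not exclude gains at a conventional level such as 95%. Third, the comparison is between rates $t<q$, which may be arbitrarily close, and Theorem 3 does not decide the case $q=q^*$.

## 5 Conclusion

Under random recording, and for outcomes with finitely many values, one study can reveal variation in treatment effects that its own covariates do not explain. What can be established robustly is summarised by latent strata, whose distribution is recoverable in any population. In trials, visibility of the CATE gives the exact threshold for recovering all of its variance. Finding practical estimators for structured subclasses is a natural next step.

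## References

Altonji, J. G., Conley, T., Elder, T. E., and Taber, C. R. (2019). Methods for using selection on observed variables to address selection on unobserved variables. Working paper.

Altonji, J. G., Elder, T. E., and Taber, C. R. (2005). Selection on observed and unobserved variables: assessing the effectiveness of Catholic schools. *Journal of Political Economy*, 113(1):151–184.

Benjamini, I., Kalai, G., and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90:5–43.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89(428):1314–1328.

Diegert, P., Masten, M. A., and Poirier, A. (2026). An axiomatic approach to comparing sensitivity parameters. arXiv:2504.21106.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596.

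Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1):27–35.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Heckman, J. J., Smith, J., and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 64(4):487–535.

Hines, O., Diaz-Ordaz, K., and Vansteelandt, S. (2022). Variable importance measures for heterogeneous causal effects. Preprint.

Ho, T. K. (1998). The random subspace method for constructing decision forests. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 20(8):832–844.

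Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685.

Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *Advances in Neural Information Processing Systems*.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Levy, J., van der Laan, M., Hubbard, A., and Pirracchio, R. (2021). A fundamental measure of treatment effect heterogeneity. *Journal of Causal Inference*, 9(1):83–108.

Loh, W. W. and Vansteelandt, S. (2021). Sensitivity analysis for unmeasured confounding via effect extrapolation. arXiv:2102.01935.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Oster, E. (2019). Unobservable selection and coefficient stability: theory and evidence. *Journal of Business and Economic Statistics*, 37(2):187–204.

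Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22(11):612–613.

Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1(1):8–28.

Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *IEEE Conference on Computational Complexity*.

Williamson, B. D., Gilbert, P. B., Carone, M., and Simon, N. (2021). Nonparametric variable importance assessment using machine learning techniques. *Biometrics*, 77(1):9–22.

Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. Preprint.

## A Extrapolating in the overlap

### A.1 From overlapping to independent sets

We allow more general operators than in (2). Give each vertex $v$ of a forest a family of linear operators $K_{v,U}$, for $U\subseteq[p]$, each a contraction on both $L_2(P)$ and $L_\infty(P)$. Given sets $(T_v)$, put $h_v=K_{v,T_v}(\prod_{u\text{ child of }v}h_u)$, and let $h$ be the product over the roots. Empty products equal one.

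Let $\bar h$ be the mean of $h$ when the $T_v$ are independent rate $t$ samples. Let $\mathbb E_\rho h$ be its mean when they are formed from a common $T$, as in Section 2.4.

**Lemma 1** *For every forest and all $\epsilon,\sigma\in(0,1)$, there are finitely many vectors $\rho$ with entries in $[1-\sigma,1)$, and real coefficients $c_\rho$, such that*

$$\Big\|\bar h-\sum_\rho c_\rho\mathbb E_\rho h\Big\|\le\epsilon$$

*for all $p$, all populations and all such operators.*

*Proof.* The sequences $(x^m)_{m\ge0}$, for $x\in[1-\sigma,1)$, span a dense subspace of the null sequences under the supremum norm. Indeed, a summable sequence that annihilates them defines a power series that vanishes on an interval, so it is zero, and the Hahn–Banach theorem applies. For any $\beta>0$ we can therefore find finitely many $x_n\in[1-\sigma,1)$ and real $c_n$ with

$$\sup_{m\ge0}\Big|\sum_nc_nx_n^m-1(m=0)\Big|\le\beta .$$

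Define the operators $\bar K_v=\mathbb EK_{v,T}$ and

$$A_v(T)=\sum_nc_n\,\mathbb E_{\rho_v=x_n}(K_{v,T_v}|T).$$

The norm of $A_v(T)$ is at most $C_v=\sum_n|c_n|$ on both $L_2$ and $L_\infty$.

For a fixed $f$, expand $U\mapsto K_{v,U}f$ in the orthonormal basis $\prod_{j\in J}[\{1(j\in U)-t\}/\sqrt{t(1-t)}]$, $J\subseteq[p]$, with coefficients in $L_2(P)$. Conditional expectation given $T$ multiplies the term indexed by $J$ by $\rho_v^{|J|}$. Parseval's identity gives

$$\mathbb E\|\{A_v(T)-\bar K_v\}f\|^2\le\beta^2\|f\|^2.\tag{3}$$

Since $h$ is linear in each operator, $\bar h$ is the forest evaluated with the operators $\bar K_v$. Let $\tilde h$ be the forest evaluated with the $A_v(T)$, allowing a different $\beta$ at each vertex. The $T_v$ are independent given $T$, so $\mathbb E\tilde h$ has the form $\sum_\rho c_\rho\mathbb E_\rho h$. By Jensen's inequality, it suffices to make $(\mathbb E\|\tilde h-\bar h\|^2)^{1/2}\le\epsilon$. We use induction on the number of vertices, the empty forest being trivial.

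Suppose the forest is one tree with root $v$. Let $\bar f$ and $\tilde f$ be the two evaluations of the forest below $v$. Then

$$\tilde h-\bar h=(A_v-\bar K_v)\bar f+A_v(\tilde f-\bar f).$$

Here $\bar f$ does not depend on $T$, and $|\bar f|\le1$. First take $\beta=\epsilon/2$ at $v$ and apply (3). Then approximate $\bar f$ to accuracy $\epsilon/(2C_v)$.

Otherwise, split the forest into two nonempty forests, and write

$$\tilde h-\bar h=(\tilde h_1-\bar h_1)\bar h_2+\tilde h_1(\tilde h_2-\bar h_2).$$

First approximate $\bar h_1$ to accuracy $\epsilon/2$. This fixes a bound $|\tilde h_1|\le C'$, where $C'$ is the product of the $C_v$ over the first forest. Then approximate $\bar h_2$ to accuracy $\epsilon/(2C')$. No choice depends on $p$, the population or the operators. ∎

### A.2 Generating the sets inside $S$

Suppose that the forest has at most $N$ vertices and that all $\rho_v\ge1-\sigma$, where

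$$\sigma=\frac{q-t}{4N},\qquad q'=\frac{t+q}{2}.$$

Call $\omega_j=\{v:j\in U_v\}$ the *label* of $j$. Given the rates of the $D_v$, the labels are independent with a common law $\lambda$. A label is nonempty with probability at most $t+2N\sigma=q'$. It contains every vertex with probability at least $t(1-N\sigma)\ge t/2$.

Given $S$, retain each element with probability $q'/q$, to obtain a rate $q'$ sample $S'$. Draw the rates independently. Give each $j\in S'$ the nonempty label $\omega$ with probability $\lambda(\omega)/q'$, and the empty label otherwise. Give every other index the empty label.

The resulting sets lie in $S$, and unconditionally they follow the overlapping design. Given $S$ and the rates, the labels are independent, and each $j\in S$ has the full label with probability at least $t/2$. Moreover, for any fixed $H$, the sets $\mathbf U\setminus H$ depend on $S$ only through $S\setminus H$.

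## B Proof of Theorem 1

### B.1 The strata

Put $\epsilon_0=\epsilon/(2\sqrt d)$. Choose the partition of unity so that $\psi_k$ is supported within Euclidean distance $\epsilon_0$ of a point $y_k$ of the simplex. Take $\ell_0\ge k_0/\epsilon_0^2$.

The operator $Q$ is an average of orthogonal projections, so $\|Q\xi\|^2\le\langle\xi,Q\xi\rangle$. By convexity, $|\sum_k\psi_k(g_\ell)Q\xi_{\ell k}|^2\le\sum_k|Q\xi_{\ell k}|^2$. Projection onto the simplex does not increase the distance to $Z$. Expanding the square therefore gives

$$\|Z-g_{\ell+1}\|^2\le\|Z-g_\ell\|^2-\sum_k\langle\xi_{\ell k},Q\xi_{\ell k}\rangle .$$

Since $\|Z-g_0\|\le1$, it follows that $\sum_{\ell,k}\langle\xi_{\ell k},Q\xi_{\ell k}\rangle\le1$.

Write $V=V_{H,B}$, and draw $Z^\circ$ from the probability vector $y_k$ when $V=(\ell,k)$. The total variation distance between the laws of $(Z,V,W,X_U)$ and $(Z^\circ,V,W,X_U)$ is

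$$\frac1{2\ell_0}\sum_{\ell,k}E\big|\Pi_U\{\psi_k(g_\ell)(Z-y_k)\}\big|_1\le\frac{\sqrt d}2\Big(\epsilon_0+\frac1{\ell_0}\sum_{\ell,k}\|\Pi_U\xi_{\ell k}\|\Big).$$

Replacing $Z^\circ$ by $Z^*$ adds at most the distance between the laws of $(Z^\circ,V)$ and $(Z,V)$, which obeys the same bound. For $U=B\cup(T\setminus H)$ we have $\mathbb E\|\Pi_U\xi\|^2\le\langle\xi,Q\xi\rangle$, because adding $D$ enlarges the conditioning set. The Cauchy–Schwarz inequality now yields

$$\mathbb E\,\mathrm{dep}(V,U)\le\sqrt d\,\{\epsilon_0+(k_0/\ell_0)^{1/2}\}\le\epsilon .$$

This proves (a), for any value of $\sigma$.

### B.2 Reduction to forests

Consider the forests (2) with every $\Pi_{U_v}$ replaced by $Q$. Their linear combinations contain the constants. They are closed under products, by taking disjoint unions, and under $f\mapsto Q(Z_zf)$, by adding a root.

Now $Q$ contracts the supremum norm and $\sum_zZ_z=1$. Also, $g_{\ell+1}$ is a continuous function of $g_\ell$ and of finitely many terms $Q\{Z_z\chi(g_\ell)\}$ with $\chi$ continuous. Induction on $\ell$ and the Weierstrass theorem show that every continuous function of $g_\ell$ is a uniform limit of such linear combinations. The forests, coefficients and error bounds do not depend on the population or on $Q$. In particular, they do not depend on $\sigma$.

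Put $\epsilon_1=\epsilon/(2d\ell_0k_0)$, and approximate each $\psi_k(g_\ell)/\ell_0$ to within $\epsilon_1/2$. Let $N\ge1$ bound the sizes of the forests used, and only now fix $\sigma$ as in A.2. Apply Lemma 1 with

$$K_{v,U}f=\mathbb E_D\,\Pi_{B\cup\{(U\cup D)\setminus H\}}(Z_{z(v)}f).$$

We obtain finitely many forests $h^{(n)}$, parameters $\rho^{(n)}$ and constants $c_{\ell kn}$ such that, for every population and all $B\subseteq H$,

$$\Big\|\Pr\{V_{H,B}=(\ell,k)|W,X\}-\sum_nc_{\ell kn}\,\mathbb E_{\rho^{(n)}}h^{(n)}\{B\cup(\mathbf U\setminus H)\}\Big\|\le\epsilon_1.\tag{4}$$

Multiply by $Z_z$ and take expectations. Each cell probability of $\nu_{H,B}$ is then within $\epsilon_1$ of a fixed linear combination of terms

$$m(H,B)\equiv\mathbb E_\rho\,G\{B\cup(\mathbf U\setminus H)\}.$$

These terms form the list in Algorithm 2. It remains to estimate them from one $S$, using a common $H$.

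### B.3 Three bounds for one term

All functions in (2) take values in $[0,1]$. For a root $u$, put $b_u=Z_z\prod h_{u'}$, with the product over the other roots. For a child $u$ of $v$, put $b_u=(\Pi_{U_v}b_v)Z_{z(v)}\prod h_{u'}$, with the product over the siblings of $u$. Self-adjointness gives

$$G=\langle b_v,\Pi_{U_v}a_v\rangle\quad\text{for every }v,$$

and neither $a_v$ nor $b_v$ involves $U_v$.

Suppose that $U_v\subseteq U_v'\subseteq U_v''$ for all $v$. Let $\Delta_v=\Pi_{U_v''}-\Pi_{U_v}$, which is an orthogonal projection. Primes denote evaluation at $\mathbf U'$. For any $f$ and $f'$,

$$\|\Pi_{U_v'}f'-\Pi_{U_v}f\|\le\|f'-f\|+\|\Delta_vf\| .$$

Write $u\prec v$ when $u$ is a strict descendant of $v$. Iterating the last inequality, and telescoping the products, gives

$$\|a_v'-a_v\|\le\sum_{u\prec v}\|\Delta_ua_u\|,\qquad |G'-G|\le\sum_u\|\Delta_ua_u\|,\tag{5}$$

$$\|b_v'-b_v\|\le\sum_{u\ne v}\big(\|\Delta_ua_u\|+\|\Delta_ub_u\|\big).\tag{6}$$

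Let $d_j\in[0,1]$ be the range of $G$ as the label $\omega_j$ varies, with the other labels fixed. It does not depend on $\omega_j$.

**Lemma 2** $\ \sum_j\mathbb Ed_j\le8N^3/\{\sigma(1-q)\}$.

*Proof.* Suppose that $\omega_j$ is empty. Take $U_v''=U_v\cup\{j\}$, write $\Delta_{vj}$ for the corresponding projection, and let

$$e=\sum_v\big(\|\Delta_{vj}a_v\|+\|\Delta_{vj}b_v\|\big).$$

Reach any other label by adding $j$ to one set at a time. Each step changes $G$ by $\langle\Delta_{vj}b_v',\Delta_{vj}a_v'\rangle$, at an intermediate $\mathbf U'$. By (5) and (6), both factors have norm at most $e$. Hence

$$d_j\le2Ne^2\le4N^2\sum_v\big(\|\Delta_{vj}a_v\|^2+\|\Delta_{vj}b_v\|^2\big).$$

Given the rates and the other labels, $\omega_j$ is empty with probability at least $1-q$. Thus $\mathbb Ed_j\le\mathbb E\{d_j1(\omega_j=\emptyset)\}/(1-q)$. It suffices to prove that $\mathbb E\sum_j\|\Delta_{vj}f\|^2\le1/\sigma$ for $f=a_v$ and for $f=b_v$.

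Condition on $T_v$ and on the sets of all other vertices, which fixes $f$. The function $\Phi(D)=\|\Pi_{T_v\cup D}f\|^2$ is increasing with values in $[0,1]$, and $\|\Delta_{vj}f\|^2=\Phi(D_v\cup\{j\})-\Phi(D_v)$. If $D$ has rate $r$, differentiation of the product measure (the Margulis–Russo formula) gives

$$\frac{d}{dr}\mathbb E\Phi(D)=\sum_j\mathbb E\{\Phi(D\cup\{j\})-\Phi(D\setminus\{j\})\}\ge\mathbb E\sum_j\{\Phi(D\cup\{j\})-\Phi(D)\}.$$

Averaging over $r\in[0,\sigma]$ proves the claim. ∎

**Lemma 3** *Let $\iota_j=\mathbb E(d_j|S)$. There is $\zeta>0$, depending only on $q$ and $t$, such that $\mathbb E\iota_j^2\le(\mathbb Ed_j)^{1+\zeta}$.*

*Proof.* Let $f(S')=\mathbb E(d_j|S')$, and let $S''$ be a second, conditionally independent, thinning of $S$. Then $\mathbb E\iota_j^2=\mathbb E\{f(S')f(S'')\}$. Corresponding indicators of $S'$ and $S''$ have correlation $\rho_0=q'(1-q)/\{q(1-q')\}<1$. Hence $\mathbb E\iota_j^2=\|\mathrm T_{\sqrt{\rho_0}}f\|_2^2$, where $\mathrm T_x$ multiplies terms of degree $m$ by $x^m$ and norms refer to the rate $q'$ product measure.

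The general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) states that $\|\mathrm T_xf\|_2\le\|f\|_{k/(k-1)}$ whenever $k>2$ and

$$0\le x\le(k-1)^{-1/2}\min(q',1-q')^{1/2-1/k}.$$

This permits $x=\sqrt{\rho_0}$ when $k$ is close enough to 2. Since $0\le f\le1$, the lemma follows with $\zeta=1-2/k$. ∎

**Lemma 4** *Fix $\mathbf U$ and sets $B_1\subseteq\dots\subseteq B_{I+1}$. Let $a_{v,i}$ be evaluated at $\mathbf U\cup B_i$, and put*

$$e_{v,i}=\|(\Pi_{U_v\cup B_{i+1}}-\Pi_{U_v\cup B_i})a_{v,i}\|,\qquad e_i=\sum_ve_{v,i}.$$

*Then $I^{-1}\sum_{i\le I}e_i\to0$ as $I\to\infty$, uniformly over populations and sets.*

*Proof.* Divide $\{1,\dots,I\}$ into consecutive blocks of length $b\le I$, the last possibly shorter. In each block, replace $a_{v,i}$ by its first value. The differences of projections are mutually orthogonal, so the resulting terms sum to at most $\sqrt b$ over the block.

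By (5), each replacement costs at most $\sum_{u\prec v}\sum_{i'}e_{u,i'}$, where $i'$ ranges over the block. Writing $\bar e_v=I^{-1}\sum_ie_{v,i}$, we obtain

$$\bar e_v\le2b^{-1/2}+b\sum_{u\prec v}\bar e_u .$$

Use induction from the leaves, letting first $I\to\infty$ and then $b\to\infty$. ∎

### B.4 Estimation from one recorded set

Let $C_0$ be the sum, over the list, of the bounds in Lemma 2. For constants $1=\gamma_1\ge\gamma_2\ge\cdots>0$ to be chosen, define

$$H_i=\Big\{j:\sum_{\text{list}}\mathbb Ed_j>\gamma_i\Big\},\qquad\kappa_i=\lceil C_0/\gamma_i\rceil,\qquad B_i=S\cap H_i .$$

Then $|H_i|\le\kappa_i$. Fix one term of the list, and write $\hat m_i$ for its estimate under seed $i$. Lemma 3 gives

$$\sum_{j\notin H_{i+1}}\mathbb E\iota_j^2\le\beta_i^2,\qquad\text{where }\beta_i^2\equiv C_0\gamma_{i+1}^\zeta.\tag{7}$$

For $R\subseteq S$, evaluation at $\mathbf U\cup R$ amounts to giving the full label to every element of $R$. By A.2, this event has probability at least $(t/2)^{|R|}$, given $S$, the rates and the other labels. Therefore

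$$\mathbb E\{d_j(\mathbf U\cup R)|S\}\le(2/t)^{|R|}\iota_j.\tag{8}$$

*The estimate is close to $w(B_i)$.* Let $R\subseteq S$ with $|R|\le\kappa_i$. By (5), adding $R\cap H_{i+1}$ to $B_i$ changes $w$ by at most $\mathbb E(e_i|S)$. Add the remaining elements of $R$ one at a time and use (8). This gives

$$|w(B_i\cup R)-w(B_i)|\le\mathbb E(e_i|S)+\kappa_i(2/t)^{2\kappa_i}\max_{j\notin H_{i+1}}\iota_j.\tag{9}$$

The right side of (9) also bounds $|\hat m_i-w(B_i)|$. For the upper bound, choose $R=B_i$ in the minimum. For the lower bound, choose $R'=B_i$ in the maximum. By (7), the maximum in (9) has expectation at most $\beta_i$.

*The quantity $w(B_i)$ is close to its target.* By (8), changing whether an index $j\notin H_{i+1}$ belongs to $S$ changes $w(B_i)$ by at most $(2/t)^{\kappa_i}\iota_j$. The inequality of Efron and Stein (1981), applied given $B_{i+1}$, and (7) yield

$$\mathbb E\big|w(B_i)-\mathbb E\{w(B_i)|B_{i+1}\}\big|\le(2/t)^{\kappa_i}\beta_i .$$

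By (5), $\mathbb E|w(B_i)-w(B_{i+1})|\le\mathbb Ee_i$. Finally, $\mathbf U\cup B_{i+1}=B_{i+1}\cup(\mathbf U\setminus H_{i+1})$, and $\mathbf U\setminus H_{i+1}$ is independent of $B_{i+1}$. Hence

$$\mathbb E\{w(B_{i+1})|B_{i+1}\}=m(H_{i+1},B_{i+1}).$$

Combining these facts gives

$$\mathbb E|\hat m_i-m(H_{i+1},B_{i+1})|\le2\mathbb Ee_i+2\kappa_i(2/t)^{2\kappa_i}\beta_i .$$

Choose $\gamma_{i+1}$ recursively, so that the last term is at most $1/I$. By Lemma 4, the average of the right side over the seed tends to zero as $I\to\infty$, uniformly over populations.

Set $H=H_{i+1}$ and $\kappa=\kappa_{I+1}$. For large enough $I$, Markov's inequality and (4) show that, with probability at least $1-\alpha$, all $d\ell_0k_0$ estimated cells are within $2\epsilon_1$ of those of $\nu_{H,S\cap H}$. Projection does not increase the Euclidean error. The total variation error is therefore at most $\epsilon$.

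### B.5 Lipschitz continuity

Let two recorded laws be at distance $\delta$, and mark quantities under the second by a tilde. Use versions of conditional expectations with values in $[0,1]$. For $0\le f\le1$, let $\chi$ be the sign of $\Pi_Uf-\tilde\Pi_Uf$. Then

$$E|\Pi_Uf-\tilde\Pi_Uf|=(E-\tilde E)\{\chi(f-\tilde\Pi_Uf)\}\le2\delta .$$

Induction over the forest gives $|G-\tilde G|\le(2N+1)\delta$. Averages, minima and maxima preserve this bound. Step 4 of Algorithm 2 is a Lipschitz map that was fixed in B.2. Hence $C$ does not depend on $\alpha$, and the proof is complete. ∎

## C Proof of Theorem 2

By Carathéodory's theorem and compactness, $\check\Gamma(y)$ is the minimum of $E\Gamma(F')$ over finitely supported $\mathcal K$-valued variables $F'$ with mean $y$. It is a closed convex function on a polytope, and so it is continuous (Rockafellar, 1970, Corollary 17.2.1 and Theorem 10.2).

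For two laws of $(Z,V)$, the triangle inequality gives

$$E_\nu|E_\nu(Z|V)-E_{\nu'}(Z|V)|_1\le4\,\mathrm{tv}(\nu,\nu').\tag{10}$$

Thus $\Lambda$ has a modulus of continuity that does not depend on the number of strata. Take $\epsilon\le\eta\delta'/2$ so small that $\mathrm{tv}(\nu,\nu')\le2\epsilon$ implies $|\Lambda(\nu)-\Lambda(\nu')|\le\eta/2$. Put $\delta=\epsilon/C$.

*Validity.* Any stratification has $E(Z|V)=E(F|V)\in\mathcal K$, so Jensen's inequality gives $\Lambda(\nu_{H,B})\le\theta(P)$. On the event in Theorem 1(b), every $\tilde P$ within $\delta$ of $P_S$ has $\hat\nu(\tilde P)$ within $2\epsilon$ of $\nu_{H,S\cap H}$. Therefore

$$\Lambda(\nu_{H,S\cap H})-\eta\le L(\tilde P)\le\Lambda(\nu_{H,S\cap H})\le\theta(P).\tag{11}$$

*Comparison.* Condition on the seed of $L$, which fixes $H$. For each $B\subseteq H$, construct a population $P^B$ as follows. Draw $(W,X,V)$ as under $P$, with $V=V_{H,B}$. Given $V$, draw $F'\in\mathcal K$ with mean $E(Z|V)$, attaining the convex envelope. Then draw $Z$ from $F'$, and declare $F'$ to be the candidate covariate $X_{p+1}$.

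This population is in the model, and $\theta(P^B)=\Lambda(\nu_{H,B})$. Under it, $(Z,W,X)$ has the law of $(Z^*,W,X)$.

A rate $t$ sample omits the index $p+1$ with probability $1-t$, independently of the other indices. Validity of $L'$ at $P^B$ thus implies

$$\mathbb P\{\mathrm{tv}(P_T,P^B_T)\le\delta',\ L'(P_T)>\Lambda(\nu_{H,B})\}\le\alpha'/(1-t).\tag{12}$$

For $B=S\cap H$, we have $T\subseteq B\cup(T\setminus H)$, and $T\setminus H$ is independent of $B$. Theorem 1(a) and Markov's inequality show that $\mathrm{tv}(P_T,P_T^{S\cap H})>\delta'$ with probability at most $\eta/2$.

Sum (12) over the at most $2^\kappa$ sets $B$, with $\alpha'=\eta(1-t)2^{-\kappa-1}$. Then $L'(P_T)\le\Lambda(\nu_{H,S\cap H})$ with probability at least $1-\eta$. Together with (11), this proves (b).

If $\Gamma$ is convex, instead let $P^B$ be the law of $(Z^*,W,X)$, with no extra covariate. It has the same covariate law as $P$, and $\theta(P^B)\le\Lambda(\nu_{H,B})$ by Jensen's inequality. Hence (12) still holds. ∎

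## D Proofs of Theorems 3 and 4

### D.1 A consequence of visibility

Let $f$ be visible at rate $t$, with error $\eta_1$ and bound $M$. Fix $\kappa$, take $p$ large, and let $V=V_{H,B}$ with $|H|\le\kappa$. Suppose that $\chi=\chi(Z,V)$ satisfies $|\chi|\le1$ and $E(\chi|V)=0$.

Then $E\{\phi_U\chi(Z^*,V)\}=0$, so $|E(\phi_U\chi)|\le2M\,\mathrm{dep}(V,B\cup U)$. Average over $U=T\setminus H$ and use Theorem 1(a). For any function $f_V$ of $V$, this gives

$$|E\{(f-f_V)\chi\}|=|E(f\chi)|\le b,\qquad b\equiv\eta_1+2M\epsilon.\tag{13}$$

We can make $b$ arbitrarily small by choosing first $\eta_1$ and then $\epsilon$. Neither choice depends on $\kappa$, and so neither depends on $\alpha$.

### D.2 Proof of Theorem 4

Write $\pi_V=E(A|V)\in[c,1-c]$ and $\mu_{aV}=E(Y|A=a,V)$. Recall that $Z$ and $V$ are independent given $(W,X)$.

Under the first alternative, take $f=\mu_a$ and $\chi=1(A=a)(Y-\mu_{aV})$ in (13). This gives $c\|\mu_a-\mu_{aV}\|^2\le b$ for $a=0,1$.

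Under the second, the choice $f=\pi$ and $\chi=A-\pi_V$ gives $\|\pi-\pi_V\|^2\le b$. Consider the pseudo-outcome

$$\varphi=\frac{AY}{\pi_V}-\frac{(1-A)Y}{1-\pi_V}.$$

It satisfies $E(\varphi|V)=\tau_V$ and $|E(\varphi|W,X,V)-\tau|\le2|\pi-\pi_V|/c$. Taking $f=\tau$ and $\chi=c(\varphi-\tau_V)/2$ in (13) gives

$$\|\tau-\tau_V\|^2\le\frac{2b}c+\frac4c\|\pi-\pi_V\|.\tag{14}$$

In both cases $\|\tau-\tau_V\|\le\eta/2$ for small $b$, simultaneously for all $B\subseteq H$ with $|H|\le\kappa$.

Finally, $\tau_V$ is a bounded Lipschitz function of $E(Z|V)$. By (10), replacing $\nu_{H,S\cap H}$ by a law within $\epsilon$ moves the law of $\tau_V$ by at most a constant times $\epsilon$ in Wasserstein-1 distance. The constant depends only on $c$ and $d$. Theorem 1(b) completes the proof. ∎

### D.3 Proof of Theorem 3

In a trial, $\tau$ is linear in $F$, so $\Gamma$ is convex and $\tau_V=E(\tau|V)$. Consequently,

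$$\theta(P)-\Lambda(\nu_{H,B})=\|\tau\|^2-\|\tau_V\|^2=\|\tau-\tau_V\|^2 .$$

*Part (a).* Here $\pi_V=\pi=1/2$, so (14) bounds this difference by $4b$. Choose $b\le\eta/8$, and use (11) with $\eta/2$ in place of $\eta$. Then $L(P_S)\ge\theta(P)-\eta$ with probability at least $1-\alpha$, for all large $p$. The tolerance $\delta=\epsilon/C$ does not depend on $\alpha$, as required.

*Part (b).* Fix $\eta>0$, and let $\delta$ be supplied by certifiability at rate $t$ with error $\eta^2$. Construct the strata of Theorem 1 with $\epsilon=\min(\delta/2,\eta)$. Given $\kappa$, take $\alpha<(1-t)^\kappa/4$, a corresponding bound $L$, and $p$ large.

Let $|H|\le\kappa$ and $V=V_{H,\emptyset}$. The law $P'$ of $(Z^*,W,X)$ is a trial with $\theta(P')\le\|\tau_V\|^2$. By Theorem 1(a) and Markov's inequality,

$$\mathbb P\{T\cap H=\emptyset,\ \mathrm{tv}(P_T,P_T')\le\delta\}\ge(1-t)^\kappa/2>2\alpha .$$

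With positive probability, therefore, this event occurs together with validity at $P'$ and accuracy at $P$. At such an outcome,

$$\|\tau\|^2-\eta^2\le L(P_T)\le\|\tau_V\|^2 .$$

Thus $\|\tau-\tau_V\|\le\eta$, and so $\|\tau-E(\tau_V|W,X)\|\le\eta$.

Now $E(\tau_V|W,X)$ is a linear combination of the membership probabilities in (4), with coefficients in $[-1,1]$. Let $\phi_{S\setminus H}$ be the same combination of the functions

$$\sum_nc_{\ell kn}\,\mathbb E_{\rho^{(n)}}\{h^{(n)}(\mathbf U\setminus H)\,|\,S\},$$

with $\mathbf U$ generated inside a rate $q$ sample $S$. By A.2, this depends on $S$ only through $S\setminus H$, and it is a function of $(W,X_{S\setminus H})$. It is bounded by $M=\sum_{\ell,k,n}|c_{\ell kn}|$, which does not depend on $\kappa$. By (4), $\|\tau-\mathbb E\phi_{S\setminus H}\|\le2\eta$. Hence $\tau$ is visible at rate $q$.

Applying (a) and (b) through an intermediate rate shows that either property at one rate implies both at all higher rates. This gives $q^*$. ∎

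## E Proof of Proposition 1

*Part (a).* For $U=T\setminus H$, put $\varepsilon_j=1(j\in U)/t-1$. Following Horvitz and Thompson (1952), take

$$\phi_U=\sum_{J\subseteq U}t^{-|J|}f_J=\sum_Jf^J\prod_{j\in J}\varepsilon_j=\sum_{J_0\subseteq H}(-1)^{|J_0|}\sum_{J\cap H=\emptyset}f^{J\cup J_0}\prod_{j\in J}\varepsilon_j .$$

Outside $H$, the $\varepsilon_j$ are independent, with mean zero and variance at most $1/t$. The term with $J_0=\emptyset$ therefore has mean $f$ and mean squared norm at most $t^{-k}\sum_J\|f^J\|^2$. Each of the fewer than $2^\kappa$ other terms has mean squared norm at most $t^{-k}\max_j\sum_{J\ni j}\|f^J\|^2$, which tends to zero.

Hence $\|\mathbb E\phi_U-f\|\to0$, and $\mathbb E\|\phi_U\|^2\le M_0$ for large $p$, with $M_0$ independent of $\kappa$. Truncating $\phi_U$ at $\pm M$ changes its mean by at most $M_0/M$ in $L_1(P)$.

*Part (b).* Let $f=\sum_Jf_J$ be the orthogonal ANOVA decomposition given $W$. The importance of $j$ is $\sum_{J\ni j}\|f_J\|^2$. If the importances sum to at most $M_1$, the terms with $|J|>k$ have total squared norm at most $M_1/k$.

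For the remaining terms, orthogonality bounds the two quantities in (a) by $2^k\|f\|^2$ and by $2^k$ times the largest importance. Apply (a), with $k$ chosen large in terms of $\eta$.

*Part (c).* Replace each input $f_i$ by $\mathbb E(\phi_{i,T\setminus H})\in[-M,M]$. The Lipschitz property makes the resulting $L_1$ error as small as desired. Next, replace the Lipschitz function by a polynomial that approximates it uniformly on this cube.

Up to a constant, each monomial is $\bar h$ for a forest of isolated vertices, where $K_{v,U}$ is multiplication by one of the functions $\phi_{i,U\setminus H}/M$. Given $q>t$, apply Lemma 1. Generate the sets inside a rate $q$ sample $S$ as in A.2, with the $D_v$ empty. Taking conditional expectations given $S$ yields a predictor based on $(W,X_{S\setminus H})$ with arbitrarily small bias. Its bound does not depend on $p$ or $\kappa$. ∎
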